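# How Long Does Selfishness Stay Aligned with Team Goals? Critical Horizon and State Dimension in Linear–Quadratic Teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how small differences in preferences accumulate when team members react to one another over time. We consider unconstrained finite-horizon linear–quadratic problems with perfect observation, in which each of $N$ members uses cost weights within a factor $e^{\pm\delta}$ of the team's. We compare the team cost at the feedback equilibrium with the team optimum. For two members who take turns for $T$ moves, the worst-case ratio lies between $\Gamma^T$ and $6\Gamma^T$ for every $\delta$ and $T$. The factor $\Gamma$ is explicit, and $\log\Gamma\sim 8e^{-\pi^2/(4\delta)}$ as $\delta\to0$. Thus any mismatch can cause an exponentially growing loss, but only after a horizon exponential in $1/\delta$. For simultaneous moves, let $m$ be the total number of scalar inputs and let $\mu$ be a non-redundancy constant of the team problem. For fixed $N,\mu$ and $\delta\to0$, there is a sharp transition at $\delta\log m=\pi\arcsin\sqrt{\mu/N}$. Below it, the equilibrium exists, is unique, and has relative loss $O(\delta^2)$. Above it, the worst-case loss diverges. For fixed $N,\mu$, we also show that a state dimension of order $1/\delta$ separates losses that are small at every horizon from losses that can grow exponentially.

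## I. Introduction

In a team, several decision makers share one objective [1], [2]. In applications, each member often works with its own version of that objective. The members then play a game, and its equilibrium need not be team-optimal.

Xu, Parisini and Malikopoulos [3] studied this gap for static problems in which members have individual cost parameters. They gave consistency conditions, a deviation bound that depends on a strong monotonicity constant, and a scheme by which a mediator adjusts the parameters. They covered the finite-horizon linear–quadratic (LQ) regulator by stacking each member's inputs into one open-loop decision, and left multi-stage decisions and dynamic information for future work.

Dynamic information creates a new difficulty. Each member anticipates the biased reactions of the others and compensates for them, and earlier movers compensate for that compensation. When members take turns, a relative mismatch $\delta$ can raise the team cost by a factor of about $1+\delta^2$ in one move. A stage-by-stage estimate therefore guarantees a small loss only when $T\ll\delta^{-2}$. With simultaneous moves, even the existence of an equilibrium is in question.

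Existence and uniqueness of feedback equilibria are classically expressed through the solvability of a coupled Riccati recursion [4]. Recent work studies the long-run behavior of this recursion [5] and gives parameter conditions for its convergence [6]. Efficiency bounds are known for scalar LQ differential games [7], for classes of finite sequential games [8], and for best-response processes in finite games with nearly common interests [9]. To our knowledge, no earlier result determines the worst-case loss over all LQ systems with a given preference mismatch.

Our contributions are the following.

1. For two members who take turns, we determine the worst-case cost ratio within a factor 6, for every mismatch and horizon. For $N\ge3$, the bounds match up to a factor $N$ in the horizon (Theorem 1).
2. Allowing simultaneous moves, we locate the critical horizon, with the exact constant in its exponent as $\delta\to0$. Below it we prove existence, uniqueness and near-optimality without solving the game (Theorem 2). For fixed $N$ and $\mu$, a mediator therefore needs to correct preferences only to accuracy of order $1/\log m$ (Corollary 1).
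3. We prove the same conclusions at every horizon when the state dimension is at most $\sqrt{\mu/N}/(60\delta)$ (Theorem 3). For $\delta\le1$, we construct a fixed periodic system of dimension $O(1/\delta)$ whose loss grows exponentially (Theorem 4).

The scope differs from that of [3]. We consider quadratic costs without constraints, and each member's cost is a perturbed copy of the whole team cost rather than its own share of it.

Section II collects tools and Section III states the problem. Section IV determines the worst-case growth. Section V gives the conditions under which the deviation stays small. Sections VI and VII discuss the results and conclude.

## II. Preliminaries

**Notation.** Throughout, $\delta>0$, $c=\cosh\delta$ and $\tau=\sinh\delta$. The symbol $\oint$ denotes the mean over the unit circle, and $\mathbf 1$ is the all-ones vector. Real Euclidean spaces are complexified when needed.

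**An ellipse.** Let
$$\Omega=\{p\in\mathbb C:\ |p|+|1-p|\le c\}.$$
Its minor semi-axis is $\tau/2$. Since $|\sin w|^2+|\cos w|^2=\cosh(2\operatorname{Im}w)$, every $p\in\Omega$ can be written as
$$p=\sin^2w,\qquad 0\le\operatorname{Re}w\le\pi/2,\quad|\operatorname{Im}w|\le\delta/2. \tag{1}$$
Here $|p|=\sin^2(\operatorname{Re}w)+\sinh^2(\operatorname{Im}w)$, and the boundary $\partial\Omega$ corresponds to $|\operatorname{Im}w|=\delta/2$. Define
$$\Psi(\sin^2w)=\prod_{j\in\mathbb Z}\tanh^2\frac{\pi(w+\pi j)}{2\delta}. \tag{2}$$
The product is holomorphic, even and $\pi$-periodic on $|\operatorname{Im}w|<\delta$, so $\Psi$ is holomorphic near $\Omega$. It has modulus one on $\partial\Omega$, and its only zero is a simple one at $0$. Hence it maps the interior of $\Omega$ conformally onto the unit disk.

For $0<\alpha\le\pi/4$, put
$$\Gamma(\alpha)=\Psi(\sin^2\alpha)^{-2}=\prod_{j\in\mathbb Z}\coth^4\frac{\pi(\alpha+\pi j)}{2\delta}.$$
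The factor $j=0$ gives
$$\log\Gamma(\alpha)\ge8e^{-\pi\alpha/\delta}. \tag{3}$$
For fixed $\alpha$, the ratio of the two sides tends to one as $\delta\to0$.

**Numerical range.** The numerical range of a matrix $K$ is $\{\langle Ky,y\rangle:\|y\|=1\}$. If it lies in $\Omega$ and $f$ is holomorphic near $\Omega$, the theorem of Crouzeix and Palencia [10] gives
$$\|f(K)\|\le(1+\sqrt2)\max_\Omega|f|. \tag{4}$$

**Spectral factorization.** Let a real rational matrix function have McMillan degree at most $2r$ and be bounded, Hermitian and positive semidefinite on the unit circle. Then it equals $\Phi^*\Phi$ there, where $\Phi$ is the transfer function of a real, causal, stable system with at most $r$ states [11].

## III. Multi-Stage Team Problems with Selfish Members

### A. Problem formulation

A team of $N\ge2$ members controls
$$x_{t+1}=A_tx_t+\sum_{i=1}^NB_{i,t}u_{i,t},\qquad t=1,\dots,T,$$
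from a given $x_1\in\mathbb R^n$. The input $u_{i,t}$ may have any dimension, including zero, and every stage has at least one input. Write $u_t$ for the inputs at stage $t$ and $u\in\mathbb R^m$ for all inputs. The problem is *turn-taking* if only one member has an input at each stage.

The team cost is
$$\mathcal C(u)=\sum_{t=1}^Tq_t(x_t,u_t)+q_{T+1}(x_{T+1}),$$
where the $q_t$ are positive semidefinite quadratic forms. Member $i$ minimizes a cost $\mathcal C_i$ of the same form, with its own forms $q_{i,t}$.

**Assumption 1.** The cost $\mathcal C$ is strictly convex, its minimizer $u^*$ has $\mathcal C(u^*)>0$, and $e^{-\delta}q_t\le q_{i,t}\le e^{\delta}q_t$ for all $i,t$.

**Remark 1.** Any positive, strictly convex quadratic polynomials with $e^{-\delta}\mathcal C\le\mathcal C_i\le e^\delta\mathcal C$ fit this model. Let the state store the constant $1$ and all past inputs, and use terminal costs only.

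**Definition 1.** A *feedback equilibrium* prescribes each $u_{i,t}$ as a function of $u_1,\dots,u_{t-1}$, with the following property. After every history, no member can lower its cost by changing its current input, when the other current inputs are fixed and later stages follow the prescription.

This is a subgame-perfect equilibrium. When it is unique, we denote its outcome by $u^\Diamond$ and set
$$\mathcal R=\mathcal C(u^\Diamond)/\mathcal C(u^*).$$

Simultaneous moves require one more parameter. Let $v^\top S_tv$ be the optimal team cost from stage $t$ on, given $x_t=0$ and $u_t=v$. In the standard regulator, $S_t=R_t+B_t^\top Y_{t+1}B_t$, where $R_t$ is the input weight and $Y_t$ solves the team's Riccati equation.

**Assumption 2.** For some $\mu\in(0,1]$ and all $t$, we have $S_t\succeq\mu\operatorname{blkdiag}(S_t)$, with one diagonal block per member.

This condition concerns the team problem only. Turn-taking problems satisfy it with $\mu=1$. We write
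$$\alpha=\arcsin\sqrt{\mu/N}.$$

We address three questions.

- How large can $\mathcal R$ be for a given mismatch and horizon?
- How far must a mediator reduce $\delta$ to ensure that $\mathcal R$ is close to one?
- When is this guarantee independent of the horizon?

### B. Examples

**Example 1 (one move).** The matrix
$$\Sigma=\begin{pmatrix}1/c&\tau/c\\ \tau/c&2c-1/c\end{pmatrix}$$
has trace $2c$ and determinant $1$, so its eigenvalues are $e^{\pm\delta}$. Let $\mathcal C=u^2+1$ and let the mover's cost be $(u,1)\Sigma(u,1)^\top$. Then $u^\Diamond=-\tau$ and $\mathcal R=c^2\ge1+\delta^2$.

**Example 2 (nearly redundant inputs).** For $a\in\mathbb C$ with $(1+a)/2\in\Omega$, let $s=\cosh2\delta$ and
$$G_1=\begin{pmatrix}1&a\\ \bar a&s\end{pmatrix},\qquad G_2=\begin{pmatrix}s&\bar a\\ a&1\end{pmatrix},\qquad G=\frac{G_1+G_2}{2c}. \tag{5}$$
Both $G_i$ have determinant $s-|a|^2\ge\tau^2$. Moreover,
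$$\operatorname{tr}(G_1^{-1}G_2)=\frac{s^2+1-2\operatorname{Re}(a^2)}{s-|a|^2}\le2s,$$
because this inequality rearranges to $(\operatorname{Re}a)^2/c^2+(\operatorname{Im}a)^2/\tau^2\le1$. The eigenvalues of $G_1^{-1}G_2$ therefore lie in $[e^{-2\delta},e^{2\delta}]$, and $e^{-\delta}G\preceq G_i\preceq e^\delta G$.

Take $a=-1$ and one simultaneous stage, with $\mathcal C=1+u^\top Gu$ and $\mathcal C_i=1+u^\top G_iu$. Every profile with two equal entries is an equilibrium, so equilibrium costs are unbounded. Here $\mu=\tanh^2\delta$. Thus no bound for simultaneous moves can ignore $\mu$.

## IV. Deviation Between Equilibrium and Team-Optimal Solution

We first represent the equilibrium by an average of projections. We then construct worst-case problems and bound their growth.

### A. Projection structure

Let $V=\mathbb R\times\mathbb R^m$. Let $H(\xi,u)$ and $H_i(\xi,u)$ be the costs of $u$ from the initial state $\xi x_1$. Under Assumption 1, these are positive definite quadratic forms with $e^{-\delta}H\le H_i\le e^\delta H$. We give $V$ the inner product for which $\|y\|^2=H(y)$.

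**Lemma 1.** Let $P$ and $\Pi$ be the $H_i$-orthogonal and the $H$-orthogonal projections onto the same subspace. Then the numerical range of $P$ lies in $\Omega$, and $\|P-\Pi\|\le\tau$.

**Proof.** Write $H_i(y)=\|Yy\|^2$ with $Y$ positive definite. Then $P=Y^{-1}P'Y$ for an $H$-orthogonal projection $P'$. For a unit vector $y$,
$$\langle Py,y\rangle=\langle P'Yy,P'Y^{-1}y\rangle,$$
and the same formula holds for $I-P$ and $I-P'$. By Cauchy–Schwarz,
$$|\langle Py,y\rangle|+|1-\langle Py,y\rangle|\le\|Yy\|\|Y^{-1}y\|\le\tfrac12\langle(Y^2+Y^{-2})y,y\rangle\le c.$$
In particular $|\operatorname{Im}\langle Py,y\rangle|\le\tau/2$, so $\|P-P^*\|\le\tau$. Finally, $P-\Pi=\Pi(P-P^*)(I-\Pi)$. $\square$

We now express backward induction geometrically. Put
$$Z_t=\{(0,u):u_1=\dots=u_t=0\},\qquad M_T=V.$$
The subspace $M_t$ will consist of the trajectories that follow the equilibrium after stage $t$. Suppose it has been constructed and $V=M_t\oplus Z_t$.

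Let $W_t=M_t\cap Z_{t-1}$. Its elements are parametrized by their input $u_t$. Hence $W_t=\bigoplus_iW_{i,t}$, where only member $i$ has a nonzero stage-$t$ input in $W_{i,t}$. Let $P_{i,t}$ and $\Pi_{i,t}$ be the $H_i$-orthogonal and $H$-orthogonal projections of $V$ onto $W_{i,t}$.

For a fixed history, the possible outcomes at stage $t$ form a coset of $W_t$ in $M_t$, and member $i$ deviates along $W_{i,t}$. An outcome $y$ is thus a stage equilibrium exactly when $P_{i,t}y=0$ for all $i$. This is equivalent to $\sum_iP_{i,t}y=0$. Call stage $t$ *regular* if
$$L_t=\sum_iP_{i,t}\big|_{W_t}$$
is invertible. In that case each history has exactly one stage equilibrium, and
$$M_{t-1}=\{y\in M_t:P_{i,t}y=0\text{ for all }i\}$$
satisfies $M_t=M_{t-1}\oplus W_t$ and $V=M_{t-1}\oplus Z_{t-1}$.

If all stages are regular, the feedback equilibrium exists and is unique, and $(1,u^\Diamond)$ spans $M_0$. In a turn-taking problem, $L_t=I$ for all $t$.

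Whenever the stages after $t$ are regular, define
$$\Lambda_t=\max_{0\ne y\in M_t}\frac{\|y\|^2}{\operatorname{dist}(y,Z_t)^2},\qquad P_i^t=\sum_{s>t}P_{i,s},\qquad K_t=\frac1N\sum_iP_i^t .$$
Thus $\Lambda_T=1$ and $\Lambda_0=\mathcal R$.

**Lemma 2.** Under Assumptions 1 and 2, suppose that the stages after $t$ are regular.

(i) The subspaces $W_{i,s}$, $s>t$, are mutually $H_i$-orthogonal, and $P_i^t$ is the $H_i$-orthogonal projection onto their sum. The operator $K_t$ has numerical range in $\Omega$ and vanishes on $M_t$. On $Z_t=\bigoplus_{s>t}W_s$, it is block triangular with diagonal blocks $L_s/N$.

(ii) If $t\ge1$ and $y=\sum_iy_i$ with $y_i\in W_{i,t}$, then
$$\sum_i\|y_i\|^2\le\frac{\Lambda_t}{\mu}\|y\|^2,\qquad\sum_i\|\Pi_{i,t}y\|^2\ge\frac{\mu}{\Lambda_t}\|y\|^2 .$$

**Proof.** For $r<s$ we have $W_r\subset M_r\subset M_{s-1}$, and $P_{i,s}$ vanishes on $M_{s-1}$. This gives the orthogonality, the kernel and the triangular form. The numerical range statement follows from Lemma 1 and the convexity of $\Omega$.

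For (ii), let $v$ be the stage-$t$ input of $y$. Then $\operatorname{dist}(y,Z_t)^2=v^*S_tv$. Assumption 2 gives
$$\|y\|^2\ge\operatorname{dist}(y,Z_t)^2\ge\mu\sum_i\operatorname{dist}(y_i,Z_t)^2\ge\frac\mu{\Lambda_t}\sum_i\|y_i\|^2.$$
The second inequality follows by applying Cauchy–Schwarz to $\|y\|^2=\sum_i\langle\Pi_{i,t}y,y_i\rangle$. $\square$

Part (i) explains why the mismatch does not compound at each stage. All moves of one member combine into a single projection, however long the horizon is.

### B. Worst-case problems

Both constructions below fix a geometric sequence of inputs after the horizon. In equilibrium, the members extend that sequence backward in time, where it grows. Remark 1 puts the resulting costs in state-space form.

**Lemma 3.** Let $a(z)=\sum_{k\text{ odd}}a_kz^k$ have real coefficients and be holomorphic in the unit disk and continuous on its closure. Suppose that $(1+a)/2\in\Omega$ on the circle and that $a(z_0)=-1$ for some $z_0\in(-1,1)$. Then, for each $T$, some two-member turn-taking problem with $T$ scalar moves satisfies Assumption 1 and has $\mathcal R\ge z_0^{-2T}$.

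**Proof.** Member 1 moves at odd times and member 2 at even times. Extend the inputs by $u_t=z_0^t$ for $t>T$, and set
$$\hat u(z)=\Big(\sum_{t\text{ odd}}u_tz^{-t},\ \sum_{t\text{ even}}u_tz^{-t}\Big)^{\!\top}.$$
Using (5) with $a=a(z)$, let $\mathcal C=\oint\hat u^*G\hat u$ and $\mathcal C_i=\oint\hat u^*G_i\hat u$. Example 2 gives $e^{-\delta}\mathcal C\le\mathcal C_i\le e^\delta\mathcal C$. Since $a$ is odd,
$$\mathcal C=\oint\Big(c+\frac{\operatorname{Re}a}{c}\Big)\Big|\sum_{t\ge1}u_tz^{-t}\Big|^2 .$$
The weight is at least $c-1>0$. Hence $\mathcal C$ is positive and strictly convex. The formula is also invariant under a delay of the whole sequence.

The partial derivative of the mover's cost in $u_t$ is $2(u_t+\sum_ka_ku_{t+k})$. It involves no earlier input. Since $a(z_0)=-1$, backward induction shows that the mover chooses $u_t=z_0^t$ after every history.

The choice $u_1=\dots=u_T=0$ gives the equilibrium sequence delayed by $T$ and multiplied by $z_0^T$. Therefore $\mathcal C(u^*)\le z_0^{2T}\mathcal C(u^\Diamond)$. $\square$

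**Lemma 4.** Let $\mu'=\min\{1,c\mu\}$ and $\alpha'=\arcsin\sqrt{\mu'/N}$. For each integer $r\ge1$, some problem with $m=Nr$ satisfies Assumptions 1 and 2, has a unique feedback equilibrium, and has $\mathcal R\ge\Gamma(\alpha')^r$. If $\mu'=1$, the problem is turn-taking with $Nr$ moves.

**Proof.** Let $p$ map the disk conformally onto the interior of $\Omega$, with $p(0)=\mu'/N$ and $p'(0)>0$. It has real coefficients and a real zero $z_0$, with $z_0^{-2}=\Gamma(\alpha')$. With $J=\mathbf 1\mathbf 1^\top/N$, define
$$F=NpJ+\frac{N(1-p)}{N-1}(I-J),\qquad G=N|p|J+\frac{N|1-p|}{N-1}(I-J).$$
On the circle, $G\succ0$, $F_{ii}=1$, $G_{ii}=c$ and $FG^{-1}F^*=G$.

The vectors $G^{1/2}e_i$ and $G^{-1/2}F^*e_i$ thus have squared length $c$ and inner product $1$. In a suitable orthonormal basis of their span, they are $\sqrt c\,(1,0)$ and $\sqrt c\,(1/c,\tau/c)$. Let $\Sigma_i$ act on this span as the matrix $\Sigma$ of Example 1, and as the identity on its orthogonal complement. Then $G_i=G^{1/2}\Sigma_iG^{1/2}$ is continuous on the circle, and
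$$e^{-\delta}G\preceq G_i\preceq e^\delta G,\qquad e_i^\top G_i=e_i^\top F .$$

Let member $i$ choose coordinate $i$ of $u_t\in\mathbb R^N$ for $t\le r$. Set $u_t=z_0^t\mathbf 1$ for $t>r$, and define
$$\hat u=\sum_{t\ge1}u_tz^{-t},\qquad\mathcal C=\oint\hat u^*G\hat u,\qquad\mathcal C_i=\oint\hat u^*G_i\hat u.$$
Writing $F=\sum_{k\ge0}F_kz^k$, we obtain
$$\frac{\partial\mathcal C_i}{\partial u_{i,t}}=2\sum_{k\ge0}(F_ku_{t+k})_i .$$
We have $F_0\succeq\mu'I$ and $F(z_0)\mathbf 1=0$. Backward induction therefore gives the unique equilibrium $u_t=z_0^t\mathbf 1$. The delay argument of Lemma 3 gives $\mathcal R\ge z_0^{-2r}$.

If $\mu'=1$, then $F_0=I$. The same induction applies when each stage is split into $N$ consecutive moves, and Assumption 2 is then automatic.

If $\mu'=c\mu<1$, consider a finitely supported real input sequence whose first nonzero entry is $u_t=v$. On the circle, the conjugate of $z^t\hat u$ is a polynomial $\varphi$ with $\varphi(0)=v$. The team cost of this sequence is the mean of
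$$N|p|\,|J\varphi|^2+\frac{N|1-p|}{N-1}\,|(I-J)\varphi|^2 .$$
This function is subharmonic, so its mean is at least $v^\top F_0v\ge\mu'|v|^2$. Hence $S_t\succeq\mu'I$. The diagonal entries of $S_t$ are at most $\oint G_{ii}=c$, so Assumption 2 holds. $\square$

### C. Deviation bound

**Theorem 1.** Let $\mathcal R_T^{\max}$ be the supremum of $\mathcal R$ over all turn-taking problems that have $N$ members and $T$ moves and satisfy Assumption 1. The dimensions and the order of moves are arbitrary. With $\Gamma=\Gamma(\arcsin N^{-1/2})$,
$$\Gamma^{\lfloor T/N\rfloor}\le\mathcal R_T^{\max}\le6\,\Gamma^T .$$
For $N=2$,
$$\Gamma^T\le\mathcal R_T^{\max}\le6\,\Gamma^T .$$

**Proof.** Let $\rho=\Psi(1/N)=\Gamma^{-1/2}$ and
$$f=\Big(\frac{1-\Psi/\rho}{1-\rho\Psi}\Big)^T .$$
Then $f(0)=1$, $f$ has a zero of order $T$ at $1/N$, and $|f|\le\rho^{-T}$ on $\Omega$.

By Lemma 2, $K_0$ vanishes on $M_0$ and $(K_0-I/N)^T$ vanishes on $Z_0$. Hence $f(K_0)$ is the projection onto $M_0$ along $Z_0$. It sends $(1,u^*)$ to $(1,u^\Diamond)$. By (4),
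$$\mathcal R\le\|f(K_0)\|^2\le(1+\sqrt2)^2\rho^{-2T}\le6\,\Gamma^T .$$

The general lower bound is Lemma 4 with $\mu=1$. Any remaining moves are given new inputs whose squares are added to all costs.

For $N=2$, let $a$ map the disk conformally onto the interior of $2\Omega-1$, with $a(0)=0$ and $a'(0)>0$. By symmetry, $a$ is odd and has real coefficients. The point $z_0=a^{-1}(-1)$ is real, with $|z_0|=\Psi(1/2)$. Lemma 3 gives $\mathcal R\ge\Gamma^T$. $\square$

## V. Keeping the Deviation Small

We now allow simultaneous moves and seek conditions under which $\mathcal R$ is close to one.

### A. Critical horizon

The first lemma reduces the task to bounding an inverse.

**Lemma 5.** Under Assumption 1, let $t<T$ and suppose that the stages after $t$ are regular. Put $K=K_t|_{Z_t}$ and $\eta=\tau^2\|K^{-1}\|$. Then $\Lambda_t\le1+(\sqrt\eta+\eta)^2$.

**Proof.** Take $d\in M_t$ with $d=d_0+e$, where $e\in Z_t$, $d_0\perp Z_t$ and $\|d_0\|=1$. Let $\Pi_i$ be the $H$-orthogonal projection onto the range of $P_i^t$. Put
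$$y=(K^*)^{-1}e,\qquad\sigma^2=\frac1N\sum_i\|\Pi_iy\|^2 .$$
Since $Ke=-K_td_0$ and $\Pi_id_0=0$, Lemma 1 gives
$$\|e\|^2=\langle Ke,y\rangle=-\frac1N\sum_i\langle(P_i^t-\Pi_i)d_0,\Pi_iy\rangle\le\tau\sigma .$$
Similarly, $\langle y,e\rangle=\langle Ky,y\rangle\ge\sigma^2-\tau\sigma\|y\|$. Thus $\sigma\le(\|y\|\|e\|)^{1/2}+\tau\|y\|$. Using $\|y\|\le\|K^{-1}\|\|e\|$, we get $\|e\|\le\sqrt\eta+\eta$. Finally, $\|d\|^2=1+\|e\|^2$. $\square$

The next lemma is proved in Appendix A.

**Lemma 6.** There is an absolute constant $\kappa_0$ with the following property. Let $K$ be a matrix of size at most $m$ with numerical range in $\Omega$. Suppose that every eigenvalue, written as in (1), has $\operatorname{Re}w\ge\beta$. If $\lambda:=\pi\beta/\delta-\log m>8$, then $\|K^{-1}\|\le\kappa_0/(\delta\lambda)^2$.

**Theorem 2.** Put $b=\pi\alpha/\delta$ and $\ell=b-\log m$. There are absolute constants $\kappa_1,\kappa_2$ such that the following hold.

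(i) Under Assumptions 1 and 2, if $\ell\ge\kappa_1b^{1/3}$, then the feedback equilibrium exists, is unique, and satisfies
$$\mathcal R\le1+\kappa_2/\ell^2 .$$

(ii) If $\delta\le1$ and $N$ divides $m$, some problem satisfying Assumptions 1 and 2 has a unique feedback equilibrium with
$$\mathcal R\ge\exp\big(3e^{-\ell}/N\big).$$

**Proof.** (i) Set $\kappa_2=32\kappa_0$ and $\epsilon=\kappa_2/\ell^2$. Since $\ell\le b$, the hypothesis gives $\ell\ge\kappa_1^{3/2}$ and $b\epsilon\le\kappa_2\ell/\kappa_1^3$. We may therefore fix $\kappa_1$ so large that
$$\delta\le1,\qquad\epsilon\le1,\qquad\ell-b\epsilon-3\pi\ge\ell/2>8 .$$

We show by downward induction that the stages after $t$ are regular and $\Lambda_t\le1+\epsilon$. This holds for $t=T$. Assume it for all indices at least $t$, where $t\ge1$.

For $s\ge t$, let $p$ be an eigenvalue of $L_s/N$ with unit eigenvector $y$. Then $p=N^{-1}\sum_i\langle P_{i,s}y,y\rangle\in\Omega$. Put $\sigma^2=N^{-1}\sum_i\|\Pi_{i,s}y\|^2$. Lemmas 1 and 2(ii) give
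$$|p|\ge\sigma^2-\tau\sigma,\qquad\sigma\ge\frac{\sin\alpha}{\sqrt{1+\epsilon}} .$$
In particular $\sqrt{|p|}\ge\sigma-\tau$. Writing $p$ as in (1), we also have $\sqrt{|p|}\le\sin(\operatorname{Re}w)+\tau/2$. Hence
$$\sin(\operatorname{Re}w)\ge\sin\alpha-\alpha\epsilon/2-2\delta .$$
The sine has slope at least $1/\sqrt2$ on $[0,\pi/4]$, so
$$\operatorname{Re}w\ge\beta:=\alpha-\alpha\epsilon-3\delta .$$

For this $\beta$ we have $\lambda=\ell-b\epsilon-3\pi\ge\ell/2>8$. In particular $\beta>0$, so $p\ne0$ and stage $t$ is regular. By Lemma 2(i), Lemma 6 applies to $K_{t-1}|_{Z_{t-1}}$. Since $\tau^2\le2\delta^2$, it gives $\eta\le8\kappa_0/\ell^2=\epsilon/4$. Lemma 5 then yields $\Lambda_{t-1}\le1+4\eta\le1+\epsilon$, which completes the induction.

(ii) Use Lemma 4 with $r=m/N$. For $\delta\le1$,
$$\alpha'-\alpha\le\sqrt2\,(\sqrt c-1)\sin\alpha\le\delta^2/4 .$$
By (3), $\log\mathcal R\ge8re^{-b-\pi/4}\ge3e^{-\ell}/N$. $\square$

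**Corollary 1.** Fix $N$ and $\mu$, and consider problems satisfying Assumptions 1 and 2. Let $\delta\to0$ with $\delta\log m\to s$.

- If $s<\pi\alpha$, then eventually every such problem has a unique feedback equilibrium, and $\mathcal R=1+O(\delta^2)$ uniformly.
- If $s>\pi\alpha$, there are such problems with a unique feedback equilibrium and $\mathcal R\to\infty$.

**Proof.** We have $\ell=(\pi\alpha-s+o(1))/\delta$, while $b^{1/3}=O(\delta^{-1/3})$. Apply Theorem 2, adding extra inputs as in Theorem 1 when $N$ does not divide $m$. $\square$

Consider a mediator who adjusts the members' weights as in [3], but only to a finite accuracy $\delta$. Corollary 1 identifies the required worst-case accuracy as $(\pi\alpha+o(1))/\log m$. By Example 1, the order $\delta^2$ of the remaining loss cannot be improved.

### B. Critical state dimension

The past affects the future only through the state. To use this fact, we need a time-varying analogue of the classical bound on a system's gain by its Hankel singular values [12]. It is proved in Appendix B.

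**Lemma 7.** Let $X=(X_{sr})$ be strictly block lower triangular. If every submatrix $(X_{sr})_{s>k\ge r}$ has nuclear norm at most $h$, then $\|X\|\le2\pi h$.

**Theorem 3.** Under Assumptions 1 and 2, suppose that $n\delta\sqrt{N/\mu}\le1/60$. Then, for every horizon and all input dimensions, the feedback equilibrium exists, is unique, and satisfies
$$\mathcal R\le1+5N\delta^2/\mu .$$

**Proof.** Put $\epsilon=\tau e^\delta\sqrt{2N/\mu}$. The hypothesis gives $\epsilon\le\frac32\delta\sqrt{N/\mu}$ and $4\pi n\epsilon\le1/3$. We argue by downward induction. Assume that the stages after $t$ are regular and that $\Lambda_s\le2$ for $s\ge t$.

*Regularity.* If $L_ty=0$, then $P_{i,t}y=0$ for every $i$, so $\|\Pi_{i,t}y\|\le\tau\|y\|$. Lemma 2(ii) gives $(\mu/2)\|y\|^2\le N\tau^2\|y\|^2$. Since $\epsilon<1$, this forces $y=0$.

*Correlation across a cut.* Let $k\ge t-1$, $d\in M_k$, and $y_s\in W_s$ for $s>k$. We claim that
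$$\Big|\Big\langle d,\sum_{s>k}y_s\Big\rangle\Big|\le\epsilon\|d\|\Big(\sum_{s>k}\|y_s\|^2\Big)^{1/2}. \tag{6}$$
Split $y_s=\sum_iy_{i,s}$ with $y_{i,s}\in W_{i,s}$, and put $y^i=\sum_sy_{i,s}$. Since $P_i^kd=0$, Lemma 1 gives $|\langle d,y^i\rangle|\le\tau\|d\|\|y^i\|$. By $H_i$-orthogonality, $\|y^i\|^2\le e^{2\delta}\sum_s\|y_{i,s}\|^2$. Summing over $i$, and using Cauchy–Schwarz and Lemma 2(ii), proves (6).

*Rank across a cut.* Suppose that $d\in M_k$ has state $x_{k+1}=0$. Let $d'$ be obtained by setting its inputs after stage $k$ to zero. All later states of $d'$ vanish, so $d'$ is orthogonal to $Z_k$ for $H$ and for every $H_i$. Hence $d'\in M_k$, and $d-d'\in M_k\cap Z_k=\{0\}$. It follows that the inner product between $M_k$ and $Z_k$ has rank at most $n$.

*Conclusion.* Let $D$ be the bijection $(y_t,\dots,y_T)\mapsto\sum_sy_s$ onto $Z_{t-1}$, where $y_s\in W_s$ and the domain has squared norm $\sum_s\|y_s\|^2$. Write $D^*D=I+X+X^*$ with $X$ strictly block lower triangular. Each submatrix in Lemma 7 has rank at most $n$ and, by (6), norm at most $\epsilon\|D\|$. Hence
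$$\|D^*D-I\|\le4\pi n\epsilon\|D\|\le\|D\|/3 .$$
This implies $\|D\|\le6/5$ and $D^*D\succeq I/2$.

Let $d\in M_{t-1}$, and let $e$ be its orthogonal projection onto $Z_{t-1}$. By (6), $\|D^*e\|\le\epsilon\|d\|$, so $\|e\|^2\le2\epsilon^2\|d\|^2$. Therefore
$$\Lambda_{t-1}\le(1-2\epsilon^2)^{-1}\le1+5N\delta^2/\mu\le2 .\qquad\square$$

The order $1/\delta$ cannot be improved. Moreover, exponential growth does not require a system that changes with the horizon. The following result is proved in Appendix C.

**Theorem 4.** Let $N=2$ and $0<\delta\le1$. There are a number $\varrho>1$ and a turn-taking system with scalar moves, $n\le300/\delta$, dynamics and stage costs of period two, and fixed terminal costs and initial state, with the following property. For every even $T$, Assumption 1 holds and $\mathcal R\ge\varrho^T$.

If the bound on $n$ is dropped, then $\varrho$ can be any number in $(1,\Gamma(\pi/4))$, with $n$ finite and independent of $T$.

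After adding members without inputs, this example belongs to the class for every $N\ge2$ and $\mu\le1$. Thus the critical dimension is $\Theta(1/\delta)$ for fixed $N$ and $\mu$.

## VI. Discussion

**Comparison with a stage-by-stage bound.** In a turn-taking problem, the projection onto $M_0$ along $Z_0$ is a product of $T$ projections. Each has norm at most $\sqrt{1+\tau^2}=c$, so $\mathcal R\le c^{2T}$. Example 1 shows that this is exact for $T=1$.

Now take two members with $e^\delta=1.1$. The stage-by-stage bound exceeds $10^{39}$ at $T=10^4$. In contrast, $\log\Gamma\approx4.6\times10^{-11}$, so Theorem 1 gives $\mathcal R<7$ for all $T\le10^9$. For $e^\delta=2$, we have $\Gamma\approx1.26$, and the worst-case loss grows from the first moves.

**Origin of the tools.** The elliptical numerical range of an oblique projection is classical. Delyon and Delyon [13] introduced numerical-range functional calculus to study products of conditional expectations. Logarithmic losses from triangular structure also appear in the analysis of successive over-relaxation [14]. Our lower bounds use the familiar exponential growth of the inverse of a triangular Toeplitz matrix whose symbol vanishes in the disk [15].

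The steps specific to this paper are the representation in Lemma 2, the games that attain the corresponding conformal bound, and the inductions that give existence under simultaneous moves. Recent preprints replace $1+\sqrt2$ in (4) by $2$ (see [16]), which lowers the constant $6$ in Theorem 1 to $4$.

**What is not sharp.** For $N\ge3$, Theorem 1 leaves a factor $N$ in the growth exponent. The constants in Theorems 2–4 are not optimized, and Theorem 4 does not match the dependence of Theorem 3 on $N$ and $\mu$.

## VII. Conclusions

For unconstrained LQ teams with perfect observation and fixed $N$ and $\mu$, a small mismatch $\delta$ can cause a large loss only if two conditions hold together. The number of decisions must be exponential in $1/\delta$, and the state dimension must be at least of order $1/\delta$. We found the exact constant in the first exponent, and the exact growth rate for two members who take turns. Constraints, nonquadratic costs and partial observation remain open.

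## Appendix A. Proof of Lemma 6

By increasing $\delta$ slightly and passing to the limit, we may assume that all eigenvalues lie in the interior of $\Omega$.

Put $Y=\pi^2/\delta$, so that $Y\ge2\lambda>16$. For $w$ as in (1), put $x=\pi\operatorname{Re}w/\delta\in[0,Y/2]$. The $j$th factor of (2) has modulus at most one. Its distance from $1$ is
$$\frac2{\cosh(x+jY)+\cos(\pi\operatorname{Im}w/\delta)}\in\big[e^{-|x+jY|},\,4e^{-|x+jY|}\big].$$
These distances sum to at most $9e^{x-Y}$ over $j\ne0$. Hence
$$e^{-x}-9e^{x-Y}\le|1-\Psi|\le13e^{-x}. \tag{7}$$

Let $\zeta_l$ be the images under $\Psi$ of the eigenvalues, counted with multiplicity. By (7), $\sum_l|1-\zeta_l|\le13e^{-\lambda}$. Define
$$f=\prod_l\frac{1-\Psi/\zeta_l}{1-\bar\zeta_l\Psi}.$$
Then $f(0)=1$, and $f(K)=0$ by the Cayley–Hamilton theorem. On $\Omega$, every partial product has modulus at most $\prod_l|\zeta_l|^{-1}\le2$.

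We bound the holomorphic function $g(p)=(1-f(p))/p$ on $\partial\Omega$, in two cases.

If $x\le\lambda/2$, then (7) gives
$$|1-\bar\zeta_l\Psi|\ge e^{-\lambda/2}-9e^{-3\lambda/2}-13e^{-\lambda}\ge\tfrac12e^{-\lambda/2}.$$
The $l$th factor of $f$ therefore differs from $1$ by
$$\frac{|\Psi|(1-|\zeta_l|^2)}{|\zeta_l|\,|1-\bar\zeta_l\Psi|}\le8e^{\lambda/2}|1-\zeta_l| .$$
Telescoping gives $|1-f|\le208e^{-\lambda/2}$. Also $|p|\ge\delta^2/4$ on $\partial\Omega$.

If $x>\lambda/2$, then $|1-f|\le3$ and $|p|\ge\sin^2(\operatorname{Re}w)\ge\delta^2\lambda^2/\pi^4$.

In both cases, $|g|$ is at most an absolute constant times $(\delta\lambda)^{-2}$. Since $g(K)=K^{-1}$, the maximum principle and (4) finish the proof. $\square$

## Appendix B. Proof of Lemma 7

Take unit vectors $v=(v_r)$ and $y=(y_s)$. Divide $[0,2]$ into consecutive intervals $I'_1,I_1,I'_2,I_2,\dots$, with $|I'_s|=\|y_s\|^2$ and $|I_r|=\|v_r\|^2$. Zero blocks of $v$ and $y$ may be ignored. The interval $I_r$ lies to the left of $I'_s$ exactly when $r<s$.

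For $\theta\in[0,2]$, define
$$\omega_{sr}(\theta)=\frac1{|I'_s||I_r|}\int_{I'_s}\int_{I_r}\frac{1_{\{x<\theta<x'\}}}{x'-x}\,dx\,dx' .$$
Then $\int_0^2\omega_{sr}\,d\theta=1_{\{r<s\}}$. Hence
$$\langle Xv,y\rangle=\int_0^2\operatorname{tr}(E_\theta^*X)\,d\theta,\qquad(E_\theta)_{sr}=\omega_{sr}(\theta)\,y_sv_r^* .$$

The norm of $E_\theta$ equals that of the scalar matrix with entries $\|y_s\|\|v_r\|\omega_{sr}(\theta)$. This matrix is a compression, to normalized indicator functions, of the operator with kernel $1_{\{x<\theta<x'\}}/(x'-x)$. By Hilbert's integral inequality, its norm is at most $\pi$.

If $\theta\in I_k\cup I'_{k+1}$, then $E_\theta$ is supported on $s>k\ge r$. If $\theta\in I'_1$, it vanishes. Duality between the operator and nuclear norms bounds the integrand by $\pi h$, which proves the lemma. $\square$

## Appendix C. Proof of Theorem 4

*Realization.* Suppose that the function $a$ in Lemma 3 is rational of degree $r$. On the circle, $\bar a=a(1/z)$. By Example 2, the matrices
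$$\Theta_1=\frac{e^\delta G_1-e^{-\delta}G_2}{2\sinh2\delta},\qquad\Theta_2=\frac{e^\delta G_2-e^{-\delta}G_1}{2\sinh2\delta}$$
are positive semidefinite. They satisfy
$$G=\Theta_1+\Theta_2,\qquad G_1=e^\delta\Theta_1+e^{-\delta}\Theta_2,\qquad G_2=e^{-\delta}\Theta_1+e^\delta\Theta_2 .$$

Each $\Theta_j$ has a constant diagonal and two off-diagonal entries of degree at most $2r$. Its McMillan degree is thus at most $4r$. Hence $\Theta_j=\Phi_j^*\Phi_j$ for a stable causal filter $\Phi_j$ with at most $2r$ states.

Start both filters at rest. Feed $u_t$ into their first input at odd times and into their second input at even times. With outputs $y_t^1,y_t^2$, use the stage costs
$$q_t=|y_t^1|^2+|y_t^2|^2,\qquad q_{1,t}=e^\delta|y_t^1|^2+e^{-\delta}|y_t^2|^2,\qquad q_{2,t}=e^{-\delta}|y_t^1|^2+e^\delta|y_t^2|^2 .$$

Add a constant state $\xi$ with initial value $1$. Define each terminal cost as the sum of the corresponding stage costs over $t>T$, under the inputs $u_{T+j}=z_0^j\xi$. These sums converge, and they give the same quadratic forms for all even $T$.

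By Parseval's identity, the result is the problem of Lemma 3 with all inputs scaled by $z_0^{-T}$. It satisfies Assumption 1, has $n\le4r+1$, and has $\mathcal R\ge z_0^{-2T}$.

*A function of degree $O(1/\delta)$.* Let $\nu=\lfloor12/\tanh\delta\rfloor+1$ and
$$h(z)=\frac{\tanh\delta}{12}\sum_{j=1}^\nu\frac{2z}{(1+2^j)+(1-2^j)z^2},\qquad a=\frac{2h}{1+h^2}.$$
The function $h$ is odd, has real coefficients, and has no pole in the closed disk.

At $z=e^{i\theta}$, the $j$th summand equals $(\cos\theta-i2^j\sin\theta)^{-1}$. With $x_j=2^j|\sin\theta|$, its imaginary part has modulus at most
$$\frac{x_j}{1+3x_j^2/4}\le\frac43\min\{x_j,1/x_j\}.$$
These bounds sum to at most $16/3$. Thus $|\operatorname{Im}h|\le\frac12\tanh\delta$ on the circle, and also in the disk by the maximum principle. Consequently,
$$|1+h^2|^2=(1+|h|^2)^2-4(\operatorname{Im}h)^2\ge(1+|h|^2)^2/c^2 .$$
It follows that $a$ has no pole in the closed disk, and that
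$$|1+a|+|1-a|=\frac{2(1+|h|^2)}{|1+h^2|}\le2c .$$

Since $h(0)=0$ and $h(-1)<-1$, some $z_0\in(-1,0)$ has $h(z_0)=-1$, and then $a(z_0)=-1$. Take $\varrho=z_0^{-2}$. The degree of $a$ is at most $4\nu$, so $n\le16\nu+1\le300/\delta$.

*Approaching the exact rate.* Take the conformal map $a$ from the proof of Theorem 1. Replace it by a Taylor polynomial of $a(\vartheta z)$, with $\vartheta<1$ close to one. For sufficiently high degree, this odd real polynomial maps the circle into $2\Omega-1$. By the intermediate value theorem, it takes the value $-1$ at a real point as close as desired to $a^{-1}(-1)$. The realization above then gives any $\varrho<\Gamma(\pi/4)$. $\square$
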